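# OPTIMAL POLICIES FOR BROWN'S SEQUENTIAL DECISION PROCESS IN $m$ DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper concerns a decision process introduced by Brown [1]. At each of $N$ stages an experimenter selects one of $m$ random variables to record, and then sees all $m$. The variables come from a permutation symmetric exponential family, and the prior is symmetric as well. A *leader policy* always selects a variable whose past observations have the largest sum.

Brown proved that for $m=2$ a leader policy maximizes the expectation of every nondecreasing function of the recorded total. He conjectured the same for all $m$ [1, §5], and treated the cases of a linear payoff and of 0-1 variables.

For general $m$, the later results known to me concern expected totals. Kotłowski [7] showed that following the leader is minimax for binary losses, and Hartline, Johnsen and Li [5] used its Bayes optimality under permutation priors. There is a parallel literature on bandits, where only the selected variable is seen. It includes Feldman's theorem [3], its many-armed version by Rodman [10], and the conjecture of Nouiehed and Ross [9] on stochastic optimality, proved for two arms by Chen, Lin and Zhang [2].

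We extend Brown's theorem to every $m$ in three settings, and we disprove his conjecture in its full generality. The prior is always symmetric.

Theorem 1 treats independent exponential or geometric variables. Here the conjecture is true in a stronger form: a leader policy maximizes the whole sequence of recorded values in the multivariate stochastic order. This goes beyond [1] even when $m=2$.

Theorem 2 covers all of Brown's families, for payoffs with nonnegative mixed differences, such as $e^{\lambda R}$, where $R$ is the recorded total and $\lambda>0$. Theorem 3 covers independent variables with log-concave densities, for symmetric payoffs with alternating mixed differences, such as $-e^{-\lambda R}$. Thus for normal, Poisson or binomial variables a leader policy is optimal for every exponential utility, whether risk seeking or risk averse.

Theorem 4 shows that the conjecture fails for every $m\ge3$ and $N\ge6$. It fails even for independent, finitely valued variables of which all but one have the same distribution. The same example shows that log-concavity cannot be dropped from Theorem 3. I have not decided whether the conjecture holds for all nondecreasing payoffs in every log-concave family, or even in the normal family.

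The proofs use backward induction, as in [1]. The interchange of two consecutive choices in Theorem 3 comes from Feldman [3] and Brown [1]. That proof also uses the standard pairing argument for functions decreasing in transposition [6].

**2. Description of the process.** Let $m\ge2$. Let $\mu$ be a $\sigma$-finite measure, invariant under permutations of the coordinates and carried by $I^m$, where $I$ is a real interval. Given $\theta$, the vectors $x^1,\dots,x^N$ are independent with $\mu$-density
$$C(\theta)e^{\theta\cdot x}.\tag{2.1}$$
The prior $G$ is any permutation invariant probability distribution on the set of $\theta$ for which (2.1) can be normalized. When $\mu=\nu^m$ the coordinates are independent given $\theta$.

A *policy* chooses an index $i_n$ as a function of $x^1,\dots,x^{n-1}$ and an independent randomizing variable. The recorded value is $y_n=x^n_{i_n}$, and $R_n=y_1+\dots+y_n$. A *leader* of a vector $s$ is the index of a largest coordinate. A leader policy takes $i_n$ to be a leader of $x^1+\dots+x^{n-1}$, with ties broken in any way.

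A *payoff* is a Borel function $W$ on $I^N$ which is nondecreasing in each variable and bounded above or below. A policy is *optimal* if it maximizes $EW(y_1,\dots,y_N)$.

For a nonempty set $A$ of variables, let $\Delta_AW$ denote a mixed difference of $W$, taken once in each variable of $A$ with arbitrary positive increments. Define two classes of functions:

- $W\in\mathcal M^+$ if all $\Delta_AW\ge0$;
- $W\in\mathcal M^-$ if $W$ is symmetric and all $(-1)^{|A|-1}\Delta_AW\ge0$.

For example, $w(R_N)$ is in $\mathcal M^+$ if $w^{(k)}\ge0$ for $1\le k\le N$. It is in $\mathcal M^-$ if $(-1)^{k-1}w^{(k)}\ge0$ for $1\le k\le N$.

Two reductions apply to Theorems 1–3. First, we may suppose $W$ bounded. Truncating each argument to $[a,b]\subseteq I$ gives a bounded payoff of the same class. If $W$ is bounded below, we recover it by letting $a\downarrow\inf I$, using bounded convergence, and then $b\uparrow\sup I$, using monotone convergence. If $W$ is bounded above, we take the limits in the other order.

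Second, we may suppose $G$ uniform on the permutations of a single $\theta$, since every symmetric prior is a mixture of such priors. The joint density of the observations is then a constant multiple of $L(x^1+\dots+x^N)$, where
$$L(s)=\sum_\sigma e^{\sigma\theta\cdot s}\tag{2.2}$$
and $\sigma$ runs over all permutations. The function $L$ is symmetric and convex.

For a bounded Borel function $W$ of $k$ variables, let $W_y=W(y,\cdot)$. If $k=0$, put $V(W,s)=WL(s)$. If $k\ge1$, put
$$V^i(W,s)=\int V(W_{x_i},s+x)\,d\mu(x),\qquad V(W,s)=V^l(W,s),\quad l\text{ a leader of }s.\tag{2.3}$$
Induction on $k$ shows that $V$ is symmetric in $s$ and that
$$s_i=s_j\quad\text{implies}\quad V^i(W,s)=V^j(W,s).\tag{2.4}$$
So the choice of $l$ is immaterial, and all leader policies have the same value, proportional to $V(W,0)$. Also $V$ is linear in $W$, and $|V|\le cL$ for a constant $c$ depending on $k$ and $\sup|W|$. This bound justifies the interchanges of sums and integrals below.

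Suppose that
$$s_i\ge s_j\quad\text{implies}\quad V^i(W,s)\ge V^j(W,s)\tag{2.5}$$
for $W$ and for all functions obtained from it by fixing initial arguments. Then backward induction gives
$$V(W,s)=\sup_{\text{policies}}\int W(y_1,\dots,y_k)\,L(s+x^1+\dots+x^k)\,d\mu^k,\tag{2.6}$$
and every leader policy is optimal. For integer valued variables only integer $s$ are needed.

Let $e_i$ be the $i$th unit vector, and let $\tau$ interchange coordinates 1 and 2. If $f$ is symmetric and convex, $s_1\ge s_2$ and $x_1\ge x_2$, then
$$f(s+x)\ge f(s+\tau x),\tag{2.7}$$
because $s+\tau x$ lies on the segment from $s+x$ to $\tau(s+x)$.

When $\mu=\nu^m$ we write
$$P_if(s)=\int f(s+xe_i)\,d\nu(x).$$
The product of all the $P_i$ is $P$. Omitted factors are shown by a minus sign, as in $P_{-i}$ or $P_{-ij}$.

**3. The optimal policy theorems and their proofs.** The first theorem allows every payoff.

THEOREM 1. *Let $\mu=\nu^m$, where $\nu$ is Lebesgue measure on $[0,\infty)$ or counting measure on $\{0,1,2,\dots\}$. For all $m$, $N$ and symmetric $G$, every leader policy is optimal for every payoff $W(y_1,\dots,y_N)$.*

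*Proof.* We begin with counting measure. Let $\mathcal C$ be the cone of symmetric functions $f$ on $\mathbb Z^m$, with $0\le f\le cL$ for some $c$, such that
$$P_if(s+e_i-e_j)\ge P_if(s)\qquad\text{whenever }i\ne j,\ s_i\ge s_j.\tag{3.1}$$
Symmetry and convexity give $L(t+e_i-e_j)\ge L(t)$ for $t_i\ge t_j$, so $L\in\mathcal C$.

We first show that for $f\in\mathcal C$,
$$P_iP_jf(s+e_i-e_j)\ge P_iP_jf(s)\qquad\text{whenever }i\ne j,\ s_i\ge s_j.\tag{3.2}$$
Take $i=1$, $j=2$ and $(s_1,s_2)=(a,b)$ with $a\ge b$, and suppress the other coordinates. The difference of the two sides is
$$\sum_{t\ge b}\,[P_1f(a+1,t-1)-P_1f(a,t)].$$
The terms with $t\le a$ are nonnegative by (3.1). Those with $t>a$ add up to $P_1P_2f(a+1,a)-P_1P_2f(a,a+1)$, which vanishes by symmetry. This proves (3.2). The inequality persists when factors $P_k$ with $k\ne i,j$ are applied to both sides.

For an integer $y\ge0$ and symmetric $f$, define the symmetric function
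$$T_yf(s)=(P_{-l}f)(s+ye_l),\qquad l\text{ any leader of }s.$$
The main step is to show that $T_y$ maps $\mathcal C$ into itself. Let $f\in\mathcal C$, and again take $(s_1,s_2)=(a,b)$ with $a\ge b$. Arrange that $z=s_3$ is the largest of the remaining coordinates. If $m=2$, omit this coordinate and use the first case below.

If $a\ge z$, coordinate 1 is a leader in every term of the sums defining $P_1T_yf$ at the two points to be compared. Hence, by (3.2),
$$P_1T_yf(a+1,b-1,z)=Pf(a+1+y,b-1,z)\ge Pf(a+y,b,z)=P_1T_yf(a,b,z).$$

If $a<z$, split each sum where the lead passes from coordinate 3 to coordinate 1. A tie may be assigned to either coordinate, so
$$P_1T_yf(a,b,z)=\sum_{t=a}^{z-1}P_{-3}f(t,b,z+y)+Pf(z+y,b,z),$$
$$P_1T_yf(a+1,b-1,z)=\sum_{t=a}^{z-1}P_{-3}f(t+1,b-1,z+y)+Pf(z+1+y,b-1,z).$$
By (3.2) the second line dominates the first term by term. Thus $T_yf\in\mathcal C$.

By (2.3),
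$$V(U,\cdot)=\sum_{y_1,\dots,y_k}U(y_1,\dots,y_k)\,T_{y_1}\cdots T_{y_k}L.$$
Therefore $V(U,\cdot)\in\mathcal C$ for every bounded $U\ge0$.

Now let $W$ be bounded and nondecreasing. For $\rho\ge1$ put $f_\rho=V(W_\rho-W_{\rho-1},\cdot)\in\mathcal C$. Writing $W_y$ as a telescoping sum, we obtain
$$V^1(W,s)-V^2(W,s)=\sum_{\rho\ge1}[Pf_\rho(s+\rho e_1)-Pf_\rho(s+\rho e_2)].$$
If $s_1\ge s_2$, the pair $(s_1+\rho,s_2)$ is reached from $(s_1,s_2+\rho)$, or from its reversal, by unit transfers from the smaller coordinate to the larger. Each term is therefore nonnegative by (3.2). This is (2.5), and the geometric case is proved.

Next let $\nu$ be Lebesgue measure, and let $W$ be bounded, continuous and nondecreasing. The rounded variables $\lfloor2^kx_i^n\rfloor$ form a geometric process with parameter $2^{-k}\theta$. Given a policy $\pi$, let $\pi_k$ make at each stage the choice most likely to be that of $\pi$, conditionally on the rounded past and the randomizing variable. By martingale convergence, almost surely $\pi_k$ and $\pi$ make the same $N$ choices for all large $k$.

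Ties after the first stage have probability zero. So a given leader policy likewise agrees, for all large $k$, with a leader policy for the rounded process that has the same first choice. Apply the geometric case to $W(2^{-k}\,\cdot)$ and let $k\to\infty$. This proves optimality for $W$.

Finally, if $EW(Y)\le EW(Y')$ for all bounded continuous nondecreasing $W$, then the random vectors $Y,Y'$ can be coupled so that $Y\le Y'$ coordinatewise ([11]; see [8, §3.3]). The inequality therefore holds for every payoff. ∎

The next theorem makes no restriction on the family.

THEOREM 2. *For all $m$, $N$, symmetric $\mu$ and symmetric $G$, every leader policy is optimal for every payoff in $\mathcal M^+$.*

*Proof.* We prove (2.5) for bounded $W\in\mathcal M^+$ by induction on the number $k$ of variables. If $x_1>x_2$, the function $D=W_{x_1}-W_{x_2}$ is nonnegative and belongs to $\mathcal M^+$. By the induction hypothesis, (2.6) holds for $D$; for $k=1$ this is trivial. Hence $V(D,\cdot)$ is a supremum of convex functions, and so is convex.

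By the symmetry of $\mu$,
$$V^1(W,s)-V^2(W,s)=\int_{x_1>x_2}[V(D,s+x)-V(D,s+\tau x)]\,d\mu(x).\tag{3.3}$$
For $s_1\ge s_2$ the integrand is nonnegative by (2.7). ∎

For risk averse payoffs the function $V(D,\cdot)$ need not be convex, and a different induction is required.

THEOREM 3. *Let $\mu=\nu^m$, where $\nu$ has a log-concave density $q$ with respect to Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$. In the second case the support is to consist of consecutive integers. For all $m$, $N$ and symmetric $G$, every leader policy is optimal for every payoff in $\mathcal M^-$.*

*Proof.* Put $K(s,t)=q(t_1-s_1)q(t_2-s_2)$. Log-concavity gives
$$K(s,t)\ge K(\tau s,t)\qquad\text{if }s_1\ge s_2,\ t_1\ge t_2.\tag{3.4}$$
For functions of a symmetric $W$ and of $s$, define
$$Q_if(W,s)=\int f(W_x,s+xe_i)\,d\nu(x).$$
Because $W$ is symmetric, all the operators $P_i,Q_j$ commute. Also $V^i=Q_iP_{-i}V$. Put
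$$\delta_{ij}=(Q_iP_j-Q_jP_i)V.$$
We prove by induction on the number $k$ of variables that, for bounded $W\in\mathcal M^-$,
$$s_i\ge s_j\quad\text{implies}\quad\delta_{ij}(W,s)\ge0.\tag{3.5}$$
This yields (2.5), since $V^i-V^j=P_{-ij}\delta_{ij}$ and $P_{-ij}$ does not change $s_i$ or $s_j$.

For $k=1$, the calculation (3.3), with only coordinates 1 and 2 integrated, gives (3.5). Let $k\ge2$, assume (3.5) for $k-1$, and take $i=1$, $j=2$. Note that $W_x\in\mathcal M^-$, and that $W_x-W_{x'}\in\mathcal M^-$ for $x<x'$.

Let $l_i(s)$ index a largest coordinate of $s$ other than the $i$th. Define
$$\Gamma_i=V-V^{l_i(s)},\qquad h_{ij}=Q_iQ_jP_{-ij}V,\qquad c_i=h_{i,l_i(s)}.$$
By symmetry these do not depend on how ties are broken. The index $l_i(s)$ does not depend on $s_i$, so $Q_i$ may be applied to $V^{l_i(s)}$ with this index held fixed. Commuting the operators gives
$$Q_iV=P_ic_i+Q_i\Gamma_i.$$
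Consequently
$$\delta_{12}=P_1P_2(c_1-c_2)+(Q_1P_2\Gamma_1-Q_2P_1\Gamma_2).\tag{3.6}$$
We show that both terms are nonnegative when $s_1\ge s_2$. Below, $t$ agrees with $s$ outside the first two coordinates, and $dt$ is Lebesgue or counting measure in $(t_1,t_2)$.

For distinct $a,i,j$, the induction hypothesis gives
$$h_{ai}-h_{aj}=Q_aP_{-aij}\delta_{ij}\ge0\qquad\text{at points with }t_i\ge t_j.$$
Suppose $t_1\ge t_2$. If 1 is a leader of $t$, then $c_2=h_{12}\le c_1$. Otherwise some $a\ge3$ is a leader, and $c_1-c_2=h_{a1}-h_{a2}\ge0$. Moreover $c_1-c_2$ changes sign under $\tau$. The first term of (3.6) therefore equals
$$\int_{t_1>t_2}[K(s,t)-K(\tau s,t)]\,(c_1-c_2)(W,t)\,dt,$$
which is nonnegative by (3.4).

Next, $\Gamma_1(U,t)$ is linear in $U$ and vanishes unless 1 is the only leader of $t$. By the induction hypothesis it is nonnegative for bounded $U\in\mathcal M^-$ in $k-1$ variables. Taking $U=W_x$ and $U=W_x-W_{x'}$, we see that $\Gamma_1(W_x,t)$ is nonnegative and nonincreasing in $x$. Since $\Gamma_2(U,t)=\Gamma_1(U,\tau t)$, the second term of (3.6) equals
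$$\int_{t_1>t_2}\big[K(s,t)\,\Gamma_1(W_{t_1-s_1},t)-K(\tau s,t)\,\Gamma_1(W_{t_1-s_2},t)\big]\,dt.$$
Here a product is read as zero when its kernel vanishes. The integrand is nonnegative by (3.4) and the inequality $t_1-s_1\le t_1-s_2$. This completes the induction. ∎

**4. Corollaries.** The first corollary removes the prior. Call a policy *invariant* if relabeling the coordinates relabels its choices, in distribution.

COROLLARY 1. *Under the hypotheses of any of Theorems 1–3, the leader policy that breaks ties uniformly is best among invariant policies at every $\theta$. It is maximin among all policies over every permutation invariant set of parameters.*

*Proof.* The expected payoff of an invariant policy is constant on the permutations of $\theta$. For an arbitrary policy, the minimum over these permutations is at most the average. Apply the relevant theorem with $G$ uniform on them. ∎

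The second corollary concerns utilities of the total. Its hypothesis includes the normal family with known variance, the Poisson and binomial families, and the gamma family with known shape at least 1.

COROLLARY 2. *For the families of Theorem 3 and symmetric $G$, every leader policy maximizes $Ee^{\lambda R_N}$ and minimizes $Ee^{-\lambda R_N}$ for all $\lambda>0$. If the variables are nonnegative, it also maximizes $E\log(1+R_N)$, and $ER_N^\gamma$ for $0<\gamma\le1$ and for positive integers $\gamma$.*

*Proof.* Each payoff involved is bounded on one side and lies in $\mathcal M^+$ or $\mathcal M^-$. ∎

The last corollary concerns passage times. Part (a) extends Corollary 2 of [1], for exponential and geometric variables, to all $m$ and to moving boundaries.

COROLLARY 3. *Let the process continue indefinitely, with $G$ symmetric. Every leader policy*

(a) *stochastically minimizes $\inf\{n:R_n>b_n\}$, for any constants $b_n$, in the families of Theorem 1;*

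(b) *stochastically maximizes $\inf\{n:y_n\le b_n\}$, for any constants $b_n$, in all the families of §2;*

(c) *stochastically minimizes $\inf\{n:y_n>b\}$, for any constant $b$, in the families of Theorem 3.*

*Proof.* For each $N$ apply Theorems 1, 2 and 3, respectively, to
$$\max_{n\le N}1\{R_n>b_n\},\qquad\prod_{n\le N}1\{y_n>b_n\},\qquad1-\prod_{n\le N}1\{y_n\le b\}.\qquad∎$$

**5. Failure of the general conjecture.** Some restriction on the family or the payoff is necessary as soon as $m\ge3$.

THEOREM 4. *Let $m\ge3$, and let $G$ be uniform on the permutations of $(\log2,0,\dots,0)$. There are a finitely supported measure $\nu$ and a number $\lambda>0$ with the following property. If $\mu=\nu^m$ and $N\ge6$, then no leader policy maximizes $\Pr\{R_N>0\}$, and none minimizes $Ee^{-\lambda R_N}$.*

*Proof.* We first find a position, with five stages remaining, in which it is better not to record the leader. Afterwards we arrange for that position to occur.

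*The position.* Let $u\ge20$ be an integer, and set
$$v=u+\tfrac94,\qquad M=2^{u/5},\qquad\eta=M^{-4},\qquad\kappa=2^{9/4}.$$
For the present let $\nu$ give masses $\alpha,1,\eta,\eta$ to the points $0,1,u,v$, where $\alpha>0$. Put
$$s^0=(0,\,0,\,\tfrac32-v,\,-10v,\dots,-10v),\qquad s=s^0+\tfrac18e_1.$$

For $j=1,2$, let $\pi_j$ record coordinate $j$ first. Thereafter it records the leader of smallest index of the vector $s^0$ plus the new observations. All coordinates of these vectors are multiples of $\frac14$, so $\pi_1$ is also a leader policy starting from $s$. Coordinates beyond the third are never recorded.

Let $F_i^j$ be the probability that $\pi_j$ records five zeros when $\theta=(\log2)e_i$. By (2.4), applied at $s^0$,
$$\sum_i2^{s_i^0}F_i^1=\sum_i2^{s_i^0}F_i^2.$$
At $s$ the posterior weights are proportional to $2^{s_i}$, and only the first weight differs from its value at $s^0$. Thus the posterior probability of five zeros under $\pi_1$, minus that under $\pi_2$, is a positive multiple of $F_1^1-F_1^2$. We shall make this positive.

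As $\alpha\to0$ with $u$ fixed,
$$F_1^j=c\,\alpha^5(A_j+O(\alpha)),$$
where $c>0$ does not depend on $j$, and $A_j$ is the total weight of the following *runs*. A run has five rounds and involves coordinates 1, 2, 3. In each round the coordinate selected by $\pi_j$ stays fixed, and each of the other two advances by $1$, $u$ or $v$. These advances have weights $2,M,\kappa M$ for coordinate 1, and $1,\eta,\eta$ for coordinates 2 and 3. The weight of a run is the product of the weights of its advances. Call $u$ and $v$ *long* advances. It suffices to prove $A_1>A_2$ for large $u$.

*Runs that cancel.* Under either policy, coordinates 1 and 2 have both advanced by the end of round 2. Coordinate 3 advances in round 1. There are three cases in which the policies select the same coordinates in a different order.

1. The first advance of coordinate 3 is $1$ or $u$. This coordinate is then below 1 after round 1, and the selections begin $1,2$ under $\pi_1$ and $2,1$ under $\pi_2$.
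2. The first advance of coordinate 3 is $v$, which brings it to $\frac32$, and the first advances of 1 and 2 are both long. The selections again begin $1,2$ and $2,1$.
3. The first advance of coordinate 3 is $v$, and the first advances of 1 and 2 both equal 1. The selections begin $1,3,2$ and $2,3,1$.

In each case, match runs having the same successive advances in each coordinate. Matched runs reach the same position with the same weight and then coincide. They cancel from $A_1-A_2$.

*The remaining runs.* In these, coordinate 3 first advances by $v$, contributing a factor $\eta$. Exactly one of coordinates 1 and 2 has a long first advance. We say that the run is of type I if it is coordinate 1, and of type II if it is coordinate 2. The first two selections are:

| | $\pi_1$ | $\pi_2$ |
|---|---|---|
| type I | $1,3$ | $2,1$ |
| type II | $1,2$ | $2,3$ |

Let $r$ be the number of long advances of coordinates 2 and 3, not counting the first advance of coordinate 3.

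If $r=0$, the run is of type I, and coordinate 1 never moves again after its first advance. For each size of that advance there is one run under each policy, with equal weights. These cancel.

There are at most $3^{10}$ runs. Those with $r\ge2$ therefore have total weight $O(\eta^3M^5)=O(\eta^2M)$, uniformly in $u$. Those with $r=1$ and at most one long advance of coordinate 1 also have total weight $O(\eta^2M)$.

There remain the runs with $r=1$ in which coordinate 1 makes a second long advance. After that advance it leads to the end and so moves no more. Call the coordinate making the advance counted by $r$ the *rival*. Let $d\in\{-\frac94,0,\frac94\}$ be the size of the rival's long advance minus the size of the first long advance of coordinate 1.

Once both of these advances have occurred, only coordinate 1 or the rival can lead. Suppose the rival is then ahead by $z$ and $n$ rounds remain. Let $f_n(z)$ be the total weight of the continuations in which coordinate 1 makes its second long advance, omitting the factor $(1+\kappa)M$ for that advance. Ties go to coordinate 1, so $f_0=0$ and
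$$f_n(z)=\begin{cases}1+2f_{n-1}(z-1),&z>0,\\ f_{n-1}(z+1),&z\le0.\end{cases}$$
These functions depend only on $\lceil z\rceil$:

| $\lceil z\rceil$ | $\le-2$ | $-1$ | $0$ | $1$ | $2$ | $\ge3$ |
|---|---|---|---|---|---|---|
| $f_1$ | 0 | 0 | 0 | 1 | 1 | 1 |
| $f_2$ | 0 | 0 | 1 | 1 | 3 | 3 |
| $f_3$ | 0 | 1 | 1 | 3 | 3 | 7 |

In type I, coordinate 1 is selected from round 3 on, until the rival has made its long advance. Under $\pi_1$ the rival is coordinate 2, advancing in round 2, 3 or 4, or coordinate 3, advancing in round 3 or 4. Under $\pi_2$ the roles of coordinates 2 and 3 in this list are exchanged. In the order listed, the contributions are
$$\varphi_1(d)=f_3(d+1)+f_2(d+2)+f_1(d+3)+f_2(d+\tfrac32)+f_1(d+\tfrac52),$$
$$\varphi_2(d)=f_3(d+\tfrac32)+f_2(d+\tfrac52)+f_1(d+\tfrac72)+f_2(d+1)+f_1(d+2).$$

In type II the rival is coordinate 2. It is selected from round 3 on, until coordinate 1 has made a long advance. This occurs in round 3 or 4 under $\pi_1$, and in round 2, 3 or 4 under $\pi_2$. Each earlier unit advance of coordinate 1 has weight 2, so the contributions are
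$$\psi_1(d)=2f_2(d-1)+4f_1(d-2),$$
$$\psi_2(d)=2f_3(d-1)+4f_2(d-2)+8f_1(d-3).$$

From the table of the $f_n$ we find:

| $d$ | $\varphi_1$ | $\psi_1$ | $\varphi_2$ | $\psi_2$ |
|---|---|---|---|---|
| $-9/4$ | 5 | 0 | 3 | 0 |
| $0$ | 11 | 0 | 9 | 2 |
| $9/4$ | 15 | 10 | 15 | 10 |

The totals $\varphi_j+\psi_j$ for the two policies agree except at $d=-\frac94$, where they differ by 2. In that case the first long advance of coordinate 1 is $v$, of weight $\kappa M$. Hence
$$A_1-A_2=\eta^2\,[\,2\kappa(1+\kappa)M^2+O(M)\,].$$
This is positive for large $u$. Fix such a $u$, and then fix $\alpha$ so small that $F_1^1>F_1^2$.

*Reaching the position.* We have shown that, from $s$, the policy $\pi_2$ gives a strictly larger probability of a positive five-stage total than a leader policy does. As $\lambda\to\infty$, the expectation of $e^{-\lambda R_5}$ tends to the probability of five zeros. So $\pi_2$ is also strictly better for this criterion at some finite $\lambda$, which we fix.

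Now add to $\nu$ atoms of mass $\beta$ at $\frac18$, $\frac32-v$ and $-10v$. Extend $\pi_2$ arbitrarily to histories containing these values. The posterior at $s$ is unchanged, and the probability of seeing a new value in five stages tends to zero with $\beta$. Both strict inequalities therefore persist for small $\beta>0$. By (2.4) they hold against every leader policy.

Under any leader policy, the following event has positive probability. The first $N-6$ observations are zero vectors, the next is a permutation of $s$, and the coordinate recorded at that stage has the value $s_2=0$. On this event the recorded total is zero, the sum vector is a permutation of $s$, and five stages remain. Switching there to the correspondingly relabeled $\pi_2$ strictly improves both criteria. ∎
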